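\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Classification with Unlimited Abstention: Exact Error Exponents for Any Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a classifier that receives $n$ samples from one of $m$ known classes, may abstain as often as it likes, and is judged under each class by its error conditioned on answering. This task, known as postselected hypothesis testing, has been solved for two classes. We determine the optimal error exponent, and the full region of achievable confusion exponents, for every $m$. For distributions on a finite alphabet, the exponent is the value of a linear program. For quantum samples, it is given by a single-sample formula involving matrix spectral factorization. We also propose a rule in which each sample is read by an agent that compares only two classes, and a class is announced only if no agent vetoes it. If all pairs of classes are at Hilbert projective distance at least $d$, this rule achieves the exponent $d/(2(m-1))$, and we prove that no rule can guarantee more. Examples show that pairwise distances do not determine the exponent, and that entangled measurements help from three classes onward.
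\end{abstract}

\section{INTRODUCTION}
Many classifiers are allowed to withhold an answer. A diagnostic system can refer a case to a physician, and a labeling pipeline can discard items about which it is unsure. Abstention trades coverage for accuracy \cite{chow,elyaniv}. The error that remains when coverage is unconstrained is a floor for every selective classifier using the same data.

An average error can hide how this trade affects individual classes. A rule may appear accurate because it only ever announces the easiest class, and abstention is known to widen accuracy gaps between groups \cite{jones}. It is therefore natural to require that an answer be reliable whichever class is true.

For two classes, Regula, Lami and Wilde \cite{rlw} solved this problem for both classical and quantum samples. Without abstention, a two-class solution would suffice, since the error exponent for $m$ classes equals that of the hardest pair \cite{leang,li}. With abstention this reduction fails: the rare observations that best separate one pair of classes may favor a third. This leads to our question: How fast can the conditional error decay with $m$ classes, and how much of that rate can be secured by agents that each compare only two of them?

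\subsection*{Contributions}
We characterize all achievable exponents of the $m(m-1)$ conditional confusion probabilities (Theorem~\ref{thm:main}). To our knowledge, this was open for every $m\ge3$, for classical as well as quantum samples.

The main step is an exact formula for separating one tensor power from any finite number of others (Theorem~\ref{thm:rest}). Such a formula was known for two alternatives and for commuting matrices \cite{fmvw}.

We propose a veto rule built from two-class agents, and bound its exponent through a minimum spanning tree of the classes (Theorem~\ref{thm:pair}). Finally, we show that this bound is the exact worst-case exponent over all rules, for every metric of pairwise separations (Theorem~\ref{thm:worst}).

\subsection*{Related Literature}
\subsubsection*{Testing with abstention}
Classical results on error exponents with erasure or rejection \cite{forney,gutman} require abstention to be rare. Maximum-confidence measurements \cite{croke} allow frequent abstention and optimize the posterior of one class under a fixed prior.

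The closest work is \cite{rlw}. It identifies the two-class exponents with the Hilbert projective metric for class-wise errors and with the Thompson metric for the prior-averaged error. Its composite results, and the later work \cite{shi}, also have two possible answers. We treat both error criteria for any number of answers.

\subsubsection*{Geometric means of matrices}
Geometric means were used to bound composite quantum testing errors in \cite{msw}. Frenkel, Mosonyi, Vrana and Weiner \cite{fmvw} showed that weighted geometric means are optimal for that approach for two matrices and in the commutative case. The means that we need for more matrices come from prediction theory \cite{wm} and complex interpolation \cite{ccrsw}, whose connection with polynomial hulls appears in \cite{slodkowski}. We prove their optimality by identifying the testing problem with a polynomial hull and applying Poletsky's theorem \cite{poletsky}.

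\subsubsection*{Distributed elimination}
Mitra, Richards and Sundaram \cite{mitra} aggregate beliefs by taking a minimum, and Yao and Sundaram \cite{yao} apply this operation to classifiers that know only some of the classes. Those works study almost sure convergence without abstention. Our rule uses the same aggregation, and its analysis rests on electrical networks \cite{lp}.

\section{PROBLEM FORMULATION}
\subsection{Observation and Decision Model}
Let $\Theta=\{1,\ldots,m\}$, $m\ge2$, be the set of classes. In the \emph{classical case}, class $i$ is a distribution $p_i$ on an alphabet of size $q$. In general, class $i$ is a $q\times q$ positive semidefinite matrix $\rho_i$ of unit trace, and the classical case is $\rho_i=\mathrm{diag}(p_i)$. A batch of $n$ independent samples is described by $\rho_i^{\otimes n}$. Logarithms are natural, and $\|\cdot\|$ and $\|\cdot\|_2$ are the operator and Frobenius norms.

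\begin{assumption}\label{as:pos}
The matrices $\rho_1,\ldots,\rho_m$ are distinct and positive definite.
\end{assumption}

We make this assumption throughout. The end of the Appendix reduces the error exponent for unequal supports to this case.

\begin{definition}
A \textbf{rule} on $n$ samples is a list of matrices $M_1,\ldots,M_m\succeq0$, not all zero, with $\sum_jM_j\preceq I$. Under class $i$, it announces $j$ with probability
\[
F_{ij}=\Tr(M_j\rho_i^{\otimes n})
\]
and abstains with the remaining probability. Its \textbf{conditional confusion probabilities} and its \textbf{error} are
\[
Q_{ij}=\frac{F_{ij}}{\sum_kF_{ik}},\qquad \err=\max_i\,(1-Q_{ii}).
\]
\end{definition}

Classically, the diagonal of $M_j$ lists the probability of announcing $j$ on each data sequence. Multiplying all $M_j$ by one positive constant does not change $Q$, so the constraint $\sum_jM_j\preceq I$ can be ignored when constructing rules.

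Let $\err_n^*$ be the infimum of the error over rules on $n$ samples. Our objective is to find
\[
E=\lim_{n\to\infty}-\tfrac1n\log\err_n^*.
\]
More generally, positive numbers $(R_{ij})_{i\ne j}$ are \emph{achievable} if some sequence of rules has $\liminf_n-\frac1n\log Q_{ij}\ge R_{ij}$ for all $i\neq j$.

\subsection{Distinguishability of Classes}
For positive definite $C$ and $A$, define
\[
D(C\|A)=\log\min\{s:C\preceq sA\}.
\]
Classically, this is the largest log-likelihood ratio of a symbol.

\begin{definition}
The \textbf{separation} of two classes is their Hilbert projective distance $d_{ij}=D(\rho_i\|\rho_j)+D(\rho_j\|\rho_i)>0$. The \textbf{tree cost} of $d=(d_{ij})$ is
\[
L(d)=\max_T\sum_{\{i,j\}\in T}\frac1{d_{ij}},
\]
where $T$ ranges over the spanning trees on $\Theta$.
\end{definition}

The maximum is attained by a minimum spanning tree for $d$. To compare a class with several others at once, we need a geometric mean. Let $\mathbb T$ be the unit circle with uniform probability measure $\omega$. Given positive definite $A_1,\ldots,A_k$, a \emph{labeling} is a measurable map $\iota:\mathbb T\to\{1,\ldots,k\}$. Its \emph{shares} are $w_i(\iota)=\omega(\iota^{-1}(i))$.

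By the spectral factorization theorem \cite{wm}, there is a bounded analytic matrix function $H$ on the unit disc, with bounded analytic inverse, whose boundary values satisfy $H(\zeta)^*H(\zeta)=A_{\iota(\zeta)}$ almost everywhere. It is unique up to a constant unitary factor on the left.

\begin{definition}
The \textbf{spectral mean} of $A_1,\ldots,A_k$ under $\iota$ is $G(\iota)=H(0)^*H(0)$.
\end{definition}

For scalars, $H$ is an outer function and $G(\iota)=\prod_iA_i^{w_i}$. This has two consequences. First, replacing each $A_i$ by $e^{b_i}A_i$ multiplies $G(\iota)$ by $\exp(\sum_iw_ib_i)$. Second, if $A_i=Y^*\Delta_iY$ with diagonal $\Delta_i$, then
\begin{equation}\label{eq:diag}
G(\iota)=Y^*\Big(\prod_i\Delta_i^{w_i}\Big)Y.
\end{equation}
Thus, in the classical case, $G(\iota)$ is the pointwise weighted geometric mean. Any two positive definite matrices admit such a representation, and \eqref{eq:diag} is then their usual weighted geometric mean $A_1\#_{w_2}A_2$.

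\begin{definition}
A \textbf{confusion scheme} $\mathcal C$ consists of a labeling $\iota_j:\mathbb T\to\Theta\setminus\{j\}$ for each class $j$, together with a stationary distribution $\pi$ of the transition matrix $K_{ji}=w_i(\iota_j)$. Its \textbf{score} is
\[
V(\mathcal C)=\sum_j\pi_j\,D\big(\rho_j\,\|\,G(\iota_j)\big),
\]
where $G(\iota_j)$ is the spectral mean of $(\rho_i)_{i\ne j}$.
\end{definition}

In a confusion scheme, each class is imitated by a mean of the others. The score is the average of the strongest evidence that one sample can give against these imitations.

\section{Proposed Decision Rule}
In this section, we assign each sample to its own agent. We first describe the vetoes cast by an agent, and then how they are combined.

\subsection{Local Vetoes}
For $i\ne j$, let $\psi_{ij}$ be a unit vector maximizing $\psi^*\rho_i\psi/\psi^*\rho_j\psi$. Classically, it is the symbol most in favor of $i$ over $j$.

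An agent has a \emph{type} $a=(i,j,S)$, where $S\subset\Theta$ contains $i$ but not $j$. It measures its sample with three outcomes. The outcome $\frac12\psi_{ij}\psi_{ij}^*$ is a vote for $i$, the outcome $\frac12\psi_{ji}\psi_{ji}^*$ is a vote for $j$, and the remaining outcome is inconclusive. Its local vector $\beta\in\{0,1\}^m$ is, respectively,
\begin{equation}\label{eq:local}
\one_S,\qquad \one_{\Theta\setminus S},\qquad\text{or}\qquad 0.
\end{equation}
A zero entry is a veto. The measurement depends only on classes $i$ and $j$, and $S$ specifies which other classes stand or fall with $i$.

\subsection{Global Decision}
The agents compute $\mu(l)=\min_t\beta_t(l)$, where $t$ indexes the agents. A candidate $l$ is drawn from a fixed distribution $\nu$ and is announced if $\mu(l)=1$.

It remains to choose the types and $\nu$. For $a=(i,j,S)$, define
\begin{align*}
f_{ij}(k)&=\log\frac{\psi_{ij}^*\rho_k\psi_{ij}}{\psi_{ji}^*\rho_k\psi_{ji}},\\
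s_a(k,l)&=\big(\one_S(k)-\one_S(l)\big)f_{ij}(k).
\end{align*}
Note that $f_{ij}(i)-f_{ij}(j)=d_{ij}$, while the other values of $f_{ij}$ are uncontrolled. Let $(r,y,c)$ maximize $r$ over probability vectors $y$ on the types and $c\in\mathbb R^m$, subject to
\begin{equation}\label{eq:design}
\sum_ay_as_a(k,l)+c_k-c_l\ge r\quad\text{for all }k\ne l.
\end{equation}
The complete procedure is given in Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Classification by pairwise vetoes}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $n$ samples and a solution $(r,y,c)$ of \eqref{eq:design}
\STATE Give one sample each to $\lfloor ny_a\rfloor$ agents of every type $a$
\FOR{every agent $t$}
\STATE Measure the sample and form $\beta_t$ by \eqref{eq:local}
\ENDFOR
\STATE Set $\mu(l)=\min_t\beta_t(l)$ for all $l\in\Theta$
\STATE Draw $l$ with probability $\nu_l\propto e^{nc_l}$
\STATE Announce $l$ if $\mu(l)=1$, and abstain otherwise
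\end{algorithmic}
\end{algorithm}

\section{Analysis of Error Exponents}
We begin with the guarantee of the proposed rule and then turn to arbitrary rules. All proofs are deferred to the Appendix.

\begin{theorem}\label{thm:pair}
For every family of classes, Algorithm~\ref{alg} has error $O\big(e^{-n/(2L(d))}\big)$ as $n\to\infty$.
\end{theorem}

The exponent in this guarantee does not depend on how an agent responds to classes outside its pair. To find the optimal exponent, we first determine how strongly one outcome can favor a class over all of its competitors.

\begin{theorem}\label{thm:rest}
For positive definite $q\times q$ matrices $C,A_1,\ldots,A_k$,
\begin{equation}\label{eq:rest}
\sup_{n,M}\frac1n\log\frac{\Tr(MC^{\otimes n})}{\max_i\Tr(MA_i^{\otimes n})}
=\inf_\iota D\big(C\|G(\iota)\big),
\end{equation}
where $n\ge1$, $M\succeq0$ is nonzero, and $\iota$ ranges over labelings.
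\end{theorem}

The left side allows measurements on arbitrarily many samples, whereas the right side involves only $q\times q$ matrices. Balancing $m$ such outcomes against one another gives our main result.

\begin{theorem}\label{thm:main}
Positive exponents $(R_{ij})$ are achievable if and only if every confusion scheme $\mathcal C$ satisfies
\begin{equation}\label{eq:region}
\sum_{j}\sum_{i\ne j}\pi_jK_{ji}R_{ij}\le V(\mathcal C).
\end{equation}
The limit $E$ exists and is given by
\[
E=\inf_{\mathcal C}V(\mathcal C).
\]
Moreover, $\err_n^*\ge1/(1+e^{nE})$ for every $n$.
\end{theorem}

For $m=2$, condition \eqref{eq:region} reads $R_{12}+R_{21}\le d_{12}$, in agreement with \cite{rlw}. For $m=3$, it involves only two-matrix geometric means, by \eqref{eq:diag}.

The next result gives the classical case and the prior-averaged criterion. Let $\Lambda$ be the set of nonnegative $m\times m$ matrices $\lambda$ with zero diagonal and total mass one that are \emph{balanced}, meaning that $\sum_i\lambda_{ji}=\sum_i\lambda_{ij}$ for all $j$.

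\begin{corollary}\label{cor}
(i) In the classical case, $E$ is the value of the linear program
\begin{equation}\label{eq:lp}
E=\min_{\lambda\in\Lambda}\sum_j\max_x\sum_i\lambda_{ji}\log\frac{p_j(x)}{p_i(x)}.
\end{equation}
It is attained by taking the minimum of single-sample vetoes, if agents are not restricted to pairs.

(ii) For general classes and a positive prior $\eta$, the smallest averaged error $\sum_{i\ne j}\eta_iF_{ij}/\sum_{i,j}\eta_iF_{ij}$ has exponent $\max_j\inf_{\iota_j}D(\rho_j\|G(\iota_j))$.
\end{corollary}

Finally, we show that no rule has a better guarantee than Algorithm~\ref{alg} in terms of lower bounds on the separations.

\begin{theorem}\label{thm:worst}
Let $\delta$ be any metric on $\Theta$. Over all families, of any dimension, with $d_{ij}\ge\delta_{ij}$ for all $i\ne j$,
\[
\min E=\frac1{2L(\delta)}.
\]
The minimum is attained by a classical family on $m$ symbols.
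\end{theorem}

A scheme that alternates between classes $i$ and $j$ has score $d_{ij}/2$. With $d_{\min}=\min_{i\ne j}d_{ij}$, every family therefore satisfies
\begin{equation}\label{eq:range}
\frac{d_{\min}}{2(m-1)}\le E\le\frac{d_{\min}}2.
\end{equation}
Thus, at small error, $m$ classes can require $m-1$ times as many samples as their hardest pair, and asymptotically never more.

\section{Examples}
\subsection{Equal Separations, Different Exponents}
Take the alphabet $\Theta$ and $b>0$, and consider the two families
\[
p_i^{\pm}(x)\propto\exp\big(\pm\tfrac b2\one\{x=i\}\big).
\]
Both have $d_{ij}=b$ for all pairs. For $p^+$, the objective in \eqref{eq:lp} equals $b/2$ for every $\lambda$. For $p^-$, it equals $\frac b2\sum_j\max_i\lambda_{ji}$, whose minimum is $b/(2(m-1))$. Hence both ends of \eqref{eq:range} occur with identical pairwise separations.

\subsection{Entangled Measurements}
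For two quantum classes, the exponent $d_{12}/2$ is attained by measuring each sample separately. This fails for three. With Pauli matrices $\sigma_x,\sigma_z$ and $\theta_j=2\pi(j-1)/3$, let
\[
\rho_j=\tfrac12I+\tfrac14(\cos\theta_j\,\sigma_z+\sin\theta_j\,\sigma_x),\quad j=1,2,3.
\]
The quantity $\exp D(\rho_1\|\rho_2\#_t\rho_3)$ is the largest eigenvalue of $\rho_1^{1/2}(\rho_2\#_t\rho_3)^{-1}\rho_1^{1/2}$. It is convex in $t$ by \eqref{eq:diag}, and conjugation by $\sigma_z$ shows that it is symmetric about $t=1/2$. It is therefore smallest there.

For $2\times2$ matrices of equal determinant, $A\#_{1/2}B=\sqrt{\det A/\det(A+B)}\,(A+B)$. Hence $\rho_2\#_{1/2}\rho_3=\mathrm{diag}(3,5)/(4\sqrt5)$, while $\rho_1=\mathrm{diag}(3,1)/4$. By rotational symmetry and Theorem~\ref{thm:main},
\[
E=\tfrac12\log5.
\]

Now consider a unit vector $\psi$, with $z=\psi^*\sigma_z\psi$. We have $\psi^*\rho_1\psi\le3/4$. Since $(\psi^*\sigma_x\psi)^2\le1-z^2$,
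\[
(\psi^*\rho_2\psi)(\psi^*\rho_3\psi)\ge\tfrac9{64}+\tfrac1{16}(1-z)^2\ge\tfrac9{64}.
\]
Thus $F_{11}\le2^n\sqrt{F_{21}F_{31}}$ when $M_1$ is a tensor product of rank-one matrices. The Cauchy--Schwarz inequality extends this to sums of such products, that is, to all separable $M_1$. Multiplying the three rotated inequalities gives $\prod_{i\ne j}F_{ii}/F_{ij}\le2^{6n}$. Separable rules therefore have exponent at most $\log2<\frac12\log5$.

\section{Conclusions and Future Work}
We determined the error exponents of classification with unlimited abstention for any number of classical or quantum classes. We also showed that vetoes from two-class agents attain the exact worst-case exponent.

Two questions remain. For four or more noncommuting classes, our formula is an infimum over labelings, and we do not have an efficient algorithm for evaluating it. In addition, our rules may answer with exponentially small probability, and it would be useful to know the quantum exponents under a constraint on coverage.

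\appendix

\section*{Proof of Theorem \ref{thm:pair}}
Under class $k$, an agent of type $(i,j,S)$ keeps class $l$ with probability $\frac12\psi_{ij}^*\rho_k\psi_{ij}$ if $l\in S$, and $\frac12\psi_{ji}^*\rho_k\psi_{ji}$ otherwise. The agents are independent, so for $k\neq l$,
\[
\log\frac{F_{kk}}{F_{kl}}=n(c_k-c_l)+\sum_a\lfloor ny_a\rfloor s_a(k,l)\ge nr-O(1).
\]
The error is thus $O(e^{-nr})$. Linear programming duality applied to \eqref{eq:design} gives
\[
r=\min_{\lambda\in\Lambda}v(\lambda),\qquad v(\lambda)=\max_a\sum_{k,l}\lambda_{kl}s_a(k,l),
\]
where the balance condition comes from the free variables $c$. We must show that $v(\lambda)\ge1/(2L(d))$. By continuity, we may assume that $\lambda_{kl}>0$ for all $k\ne l$.

Give the edge $\{k,l\}$ the conductance $\kappa_{kl}=(\lambda_{kl}+\lambda_{lk})/2$. These conductances sum to $1/2$. Let $\Omega_{ij}$ be the effective resistance between $i$ and $j$. We use two standard facts \cite[Chs.~2 and 4]{lp}.
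\begin{itemize}
\item Dirichlet's principle: $1/\Omega_{ij}$ is the minimum of $\sum_{\{k,l\}}\kappa_{kl}(h_k-h_l)^2$ subject to $h_i=1$ and $h_j=0$.
\item Kirchhoff's formula: a spanning tree $T$, drawn with probability proportional to the product of its conductances, contains $\{i,j\}$ with probability $\kappa_{ij}\Omega_{ij}$.
\end{itemize}

\begin{lemma}\label{lem:cut}
For all $i\ne j$, we have $v(\lambda)\ge d_{ij}/\Omega_{ij}$.
\end{lemma}
\begin{proof}
Consider the chain that moves from $k$ to $l$ with probability proportional to $\lambda_{kl}$. Let $h_k$ be its probability of reaching $i$ before $j$ from $k$, and put $u_k=\sum_l\lambda_{kl}(h_k-h_l)$. Then $u_k=0$ for $k\notin\{i,j\}$. Balance gives $\sum_ku_k=0$, so $u_j=-u_i$.

Draw $\xi$ uniformly from $(0,1)$ and let $S=\{k:h_k>\xi\}$. Then $(i,j,S)$ is a type and $\mathbb E\,\one_S(k)=h_k$. Averaging over $\xi$,
\[
v(\lambda)\ge\sum_ku_kf_{ij}(k)=u_id_{ij}.
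\]
The uncontrolled values of $f_{ij}$ have dropped out. Using balance again,
\begin{align*}
u_i=\sum_kh_ku_k&=\tfrac12\sum_{k,l}\lambda_{kl}(h_k-h_l)^2\\
&=\sum_{\{k,l\}}\kappa_{kl}(h_k-h_l)^2\ge1/\Omega_{ij}.
\end{align*}
This last step is the known comparison between the capacity of a chain and that of its symmetrization \cite{gl}.
\end{proof}

Kirchhoff's formula and Lemma~\ref{lem:cut} now give
\[
\frac12=\sum_{\{i,j\}}\kappa_{ij}=\mathbb E\sum_{\{i,j\}\in T}\frac1{\Omega_{ij}}\le v(\lambda)L(d),
\]
which completes the proof.

\section*{Proof of Theorem \ref{thm:rest}}
If $g$ is a bounded analytic function from the unit disc to a finite-dimensional complex space with any norm, then
\begin{equation}\label{eq:jensen}
\log\|g(0)\|\le\int_{\mathbb T}\log\|g\|\,d\omega.
\end{equation}
To see this, compose $g$ with a norm-one linear functional that attains $\|g(0)\|$, and apply Jensen's inequality for bounded analytic functions.

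First, we show that every labeling bounds every measurement.

\begin{lemma}\label{lem:upper}
For every labeling $\iota$, every $n$, and every nonzero $M\succeq0$,
\begin{multline*}
\log\Tr(MC^{\otimes n})\le nD(C\|G(\iota))\\
+\sum_iw_i(\iota)\log\Tr(MA_i^{\otimes n}).
\end{multline*}
\end{lemma}
\begin{proof}
Apply \eqref{eq:jensen} to $g=H^{\otimes n}M^{1/2}$ with the Frobenius norm, where $H$ is the spectral factor of $\iota$. Since $\|g\|_2^2=\Tr(M(H^*H)^{\otimes n})$, we get
\[
\log\Tr(MG(\iota)^{\otimes n})\le\sum_iw_i(\iota)\log\Tr(MA_i^{\otimes n}).
\]
Now use $C^{\otimes n}\preceq e^{nD(C\|G(\iota))}G(\iota)^{\otimes n}$.
\end{proof}

Let $t$ denote the left side of \eqref{eq:rest}. By Lemma~\ref{lem:upper}, $t$ is finite and at most the right side. For the reverse inequality, we turn polynomials into measurements.

\begin{lemma}\label{lem:poly}
Let $P$ be a homogeneous polynomial of degree $n\ge1$ in the entries of $Z\in\mathbb C^{q\times q}$. There is an $M\succeq0$ such that, for all $Z$,
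\[
\frac{|P(Z)|^2}{(n+1)^{q^2}}\le\Tr\big(M(Z^*Z)^{\otimes n}\big)=\int|P(UZ)|^2\,dU,
\]
where $dU$ is the Haar probability measure on the unitary group.
\end{lemma}
\begin{proof}
By Schur--Weyl duality \cite{gw}, in a suitable orthonormal basis,
\[
Z^{\otimes n}=\bigoplus_\alpha\phi_\alpha(Z)\otimes I_{m_\alpha}\quad\text{for all }Z.
\]
Here the $\phi_\alpha$ restrict to inequivalent irreducible representations of the unitary group, of dimensions $v_\alpha$. They preserve products and adjoints. Their entries are linearly independent homogeneous polynomials of degree $n$ in $q^2$ variables, so $\sum_\alpha v_\alpha^2\le(n+1)^{q^2}$.

Since $P(Z)$ is linear in $Z^{\otimes n}$, we can write $P(Z)=\sum_\alpha\Tr(\phi_\alpha(Z)B_\alpha)$. Schur orthogonality gives
\[
\int|P(UZ)|^2\,dU=\sum_\alpha\frac{\|\phi_\alpha(Z)B_\alpha\|_2^2}{v_\alpha}.
\]
The right side equals $\Tr(M(Z^*Z)^{\otimes n})$ for
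\[
M=\bigoplus_\alpha\frac{B_\alpha B_\alpha^*\otimes I_{m_\alpha}}{v_\alpha m_\alpha}.
\]
Finally, $|P(Z)|\le\sum_\alpha\sqrt{v_\alpha}\,\|\phi_\alpha(Z)B_\alpha\|_2$. By the Cauchy--Schwarz inequality, $|P(Z)|^2$ is at most $\sum_\alpha v_\alpha^2$ times the integral.
\end{proof}

Define $Z_0=e^{-t/2}C^{1/2}$ and the compact set
\[
\mathcal K=\{UA_i^{1/2}:U\text{ unitary},\ 1\le i\le k\}.
\]
The next lemma places $Z_0$ in the polynomial hull of $\mathcal K$.

\begin{lemma}\label{lem:hull}
Every polynomial $P$ on $\mathbb C^{q\times q}$ satisfies $|P(Z_0)|\le\max_{\mathcal K}|P|$.
\end{lemma}
\begin{proof}
Suppose first that $P$ is homogeneous of degree $n\ge1$. Lemma~\ref{lem:poly} and the definition of $t$ give
\begin{align*}
\frac{|P(Z_0)|^2}{(n+1)^{q^2}}&\le e^{-nt}\Tr(MC^{\otimes n})\\
&\le\max_i\Tr(MA_i^{\otimes n})\le\max_{\mathcal K}|P|^2.
\end{align*}
Now let $P$ be any polynomial of degree $n$. Its homogeneous part of degree $s$ is $\int\zeta^{-s}P(\zeta Z)\,d\omega(\zeta)$. As $\mathcal K$ is invariant under multiplication by $\zeta\in\mathbb T$, each part is bounded on $\mathcal K$ by $\max_{\mathcal K}|P|$. Summing the parts,
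\[
|P(Z_0)|\le(n+1)^{1+q^2/2}\max_{\mathcal K}|P|.
\]
Apply this to $P^N$, take $N$th roots, and let $N\to\infty$.
\end{proof}

We use the following description of polynomial hulls.

\begin{lemma}[Poletsky \cite{poletsky}; see also \cite{ls}]\label{lem:disc}
Let $\mathcal K$ be a compact subset of an open Euclidean ball $\mathcal B\subset\mathbb C^N$. Suppose that $|P(Z_0)|\le\max_{\mathcal K}|P|$ for all polynomials $P$. For every open $\mathcal U\supset\mathcal K$ and $\epsilon>0$, there is a continuous map $f$ from the closed unit disc to $\mathcal B$, analytic in the interior, with $f(0)=Z_0$ and $\omega\{\zeta\in\mathbb T:f(\zeta)\notin\mathcal U\}<\epsilon$.
\end{lemma}

Fix a ball $\mathcal B\supset\mathcal K$ and $b\ge0$ such that $\log\|ZA_i^{-1/2}\|^2\le b$ for all $Z\in\mathcal B$ and all $i$. Given $\epsilon>0$, apply Lemma~\ref{lem:disc} with
\[
\mathcal U=\{Z:\min_i\|ZA_i^{-1/2}\|^2<e^\epsilon\}.
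\]
Let $\iota(\zeta)$ be the least index minimizing $\|f(\zeta)A_i^{-1/2}\|$, and let $H$ be the spectral factor of $\iota$.

For invertible $Y$, the number $\|ZY^{-1}\|^2$ is the least $s$ with $Z^*Z\preceq sY^*Y$. In particular, it depends on $Y$ only through $Y^*Y$. Applying \eqref{eq:jensen} to $fH^{-1}$ therefore yields
\begin{align*}
D(C\|G(\iota))-t&=\log\|f(0)H(0)^{-1}\|^2\\
&\le\int\log\|f(\zeta)A_{\iota(\zeta)}^{-1/2}\|^2\,d\omega(\zeta)\\
&\le\epsilon+b\epsilon.
\end{align*}
Letting $\epsilon\to0$ completes the proof.

\section*{Proof of Theorem \ref{thm:main}}
\emph{Necessity.} A rule with some $M_j=0$ has error one, so we may assume that all $M_j$ are nonzero. Then all $F_{ij}$ are positive. For any scheme $\mathcal C$, Lemma~\ref{lem:upper} gives
\[
\log F_{jj}-\sum_{i\neq j}K_{ji}\log F_{ij}\le nD(\rho_j\|G(\iota_j)).
\]
Average over $j$ with weights $\pi_j$. By stationarity, $\sum_j\pi_j\log F_{jj}=\sum_{j,i}\pi_jK_{ji}\log F_{ii}$, and hence
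\begin{equation}\label{eq:converse}
\sum_j\sum_{i\ne j}\pi_jK_{ji}\log\frac{Q_{ii}}{Q_{ij}}\le nV(\mathcal C).
\end{equation}
If positive exponents $(R_{ij})$ are achieved, then $Q_{ii}\to1$, and \eqref{eq:region} follows. Also $Q_{ii}/Q_{ij}\ge(1-\err)/\err$. With $V^*=\inf_{\mathcal C}V(\mathcal C)$, inequality \eqref{eq:converse} thus gives
\begin{equation}\label{eq:finite}
\err_n^*\ge1/(1+e^{nV^*}).
\end{equation}
Taking all $M_j$ equal in \eqref{eq:converse} shows that $V^*\ge0$.

\emph{Sufficiency.} Let nonnegative $(R_{ij})$ satisfy \eqref{eq:region}. For $c\in\mathbb R^m$, let $\Phi_j(c)$ be the common value in \eqref{eq:rest} for $C=\rho_j$ and the matrices $e^{R_{ij}-c_i}\rho_i$, $i\ne j$. By the scaling property of spectral means,
\begin{equation}\label{eq:phi}
\Phi_j(c)=\inf_{\iota_j}\Big[D(\rho_j\|G(\iota_j))+\sum_{i\ne j}w_i(\iota_j)(c_i-R_{ij})\Big].
\end{equation}
The following lemma supplies the weights that balance the $m$ outcomes. It has the form of an average-cost optimality equation \cite{puterman}.

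\begin{lemma}\label{lem:fixed}
There exist $c\in\mathbb R^m$ and $\chi\ge0$ with $\Phi_j(c)=c_j+\chi$ for all $j$.
\end{lemma}
\begin{proof}
By \eqref{eq:phi}, $\Phi$ is Lipschitz. Moreover, there is a constant $B>0$ with
\[
\Big|\Phi_j(c)-\min_{i\ne j}c_i\Big|\le B\quad\text{for all }c\text{ and }j.
\]
The upper bound follows from constant labelings, and the lower bound from $n=1$ and $M=I$ in \eqref{eq:rest}.

Write $\osc c=\max_ic_i-\min_ic_i$. The numbers $c_j+\min_{i\ne j}c_i$ all lie between $2\min_ic_i$ and $\min_ic_i+\max_ic_i$. Therefore
\[
\osc\big(\tfrac12(c+\Phi(c))\big)\le\tfrac12\osc c+B.
\]
After subtracting the mean of its coordinates, $\frac12(c+\Phi(c))$ defines a continuous map of the compact convex set $\{c:\sum_ic_i=0,\ \osc c\le2B\}$ into itself. Brouwer's theorem gives a fixed point, at which $\Phi_j(c)=c_j+\chi$ for some real $\chi$ and all $j$.

To see that $\chi\ge0$, choose each $\iota_j$ within $\epsilon$ of the infimum in \eqref{eq:phi}. Complete these labelings to a scheme with a stationary distribution $\pi$. When we average over $\pi$, the terms in $c$ cancel, leaving
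\[
V(\mathcal C)-\sum_j\sum_{i\ne j}\pi_jK_{ji}R_{ij}\le\chi+\epsilon.
\]
The left side is nonnegative by \eqref{eq:region}, and $\epsilon>0$ is arbitrary.
\end{proof}

Fix $\epsilon>0$. By Lemma~\ref{lem:fixed} and the left side of \eqref{eq:rest}, for each $j$ there exist $n_j$ and a nonzero $N_j\succeq0$ such that, for all $i\ne j$,
\[
\frac1{n_j}\log\frac{\Tr(N_j\rho_j^{\otimes n_j})}{\Tr(N_j\rho_i^{\otimes n_j})}\ge R_{ij}+c_j-c_i-\epsilon.
\]
On $n$ samples, let $M_j$ be the multiple of $N_j^{\otimes\lfloor n/n_j\rfloor}\otimes I$ for which $F_{jj}=e^{nc_j}$. Recall that a common rescaling turns these matrices into a rule. Then
\[
\log F_{ij}\le nc_i-n(R_{ij}-\epsilon)+O(1),
\]
so $Q_{ij}\le F_{ij}/F_{ii}\le e^{-n(R_{ij}-\epsilon)+O(1)}$. Letting $\epsilon$ decrease to zero sufficiently slowly with $n$ achieves $(R_{ij})$.

Finally, the choice $R_{ij}=V^*$ satisfies \eqref{eq:region}. Together with \eqref{eq:finite}, this shows that $E$ exists and equals $V^*$.

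\section*{Proof of Corollary \ref{cor}}
(i) The matrices $\lambda_{ji}=\pi_jK_{ji}$ obtained from schemes are exactly the elements of $\Lambda$. By \eqref{eq:diag},
\[
D(\rho_j\|G(\iota_j))=\max_x\sum_iK_{ji}\log\frac{p_j(x)}{p_i(x)},
\]
which gives \eqref{eq:lp}.

Now take rules that attain $E$. For each $j$, restrict $M_j$ to the data sequences with the empirical distribution that contributes most to $F_{jj}$. This increases no $F_{ij}$, and it reduces $F_{jj}$ by a factor of at most $(n+1)^q$. The exponent is preserved.

The remaining sequences are equally likely under each class. Hence $F_{ij}=\nu_j\prod_tp_i(x_t^j)$ for one sequence $x^j$ and a weight $\nu_j>0$. Let agent $t$ veto $j$ unless its sample is $x_t^j$, and draw the candidate in proportion to $\nu$. This rule has the same $Q$ as the restricted rule.

(ii) Let $\bar E$ be the stated quantity, which is nonnegative by taking $M=I$ in \eqref{eq:rest}. By Theorem~\ref{thm:rest}, every rule has $F_{jj}\le e^{n\bar E}\max_{i\ne j}F_{ij}$. The odds of a correct answer therefore satisfy
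\[
\frac{\sum_j\eta_jF_{jj}}{\sum_{i\ne j}\eta_iF_{ij}}\le\frac{e^{n\bar E}}{\min_i\eta_i}.
\]
Conversely, announce only a class $j$ that attains $\bar E$, using tensor powers of a nearly optimal $M$ in \eqref{eq:rest}, padded with the identity. This gives odds of at least $e^{n(\bar E-\epsilon)-O(1)}$ for any $\epsilon>0$.

\section*{Proof of Theorem \ref{thm:worst}}
Write $L=L(\delta)$. If $d\ge\delta$, then $L(d)\le L$, and Theorem~\ref{thm:pair} gives $E\ge1/(2L)$.

For the matching family, let $T$ attain $L$ and give each of its edges the conductance $1/\delta_{ij}$. Let $K$ be the associated random walk, $\pi$ its stationary distribution, and $\tau_{ix}$ the expected time to reach $x$ from $i$, with $\tau_{xx}=0$. On the alphabet $\Theta$, define
\[
p_i(x)=\exp\big(\tau_{ix}/(2L)-z_i\big),
\]
where $z_i$ normalizes the distribution.

The commute time identity \cite[Ch.~2]{lp} states that $\tau_{ij}+\tau_{ji}$ is twice the total conductance times the effective resistance. Here the total conductance is $L$. The effective resistance is the $\delta$-length of the tree path from $i$ to $j$, which is at least $\delta_{ij}$. Thus
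\[
d_{ij}\ge\log\frac{p_i(j)\,p_j(i)}{p_j(j)\,p_i(i)}=\frac{\tau_{ij}+\tau_{ji}}{2L}\ge\delta_{ij}.
\]

The quantity $\sum_iK_{ji}(\tau_{jx}-\tau_{ix})$ equals $1$ for $x\ne j$ and is negative for $x=j$. Substituting $\lambda_{ji}=\pi_jK_{ji}$ into \eqref{eq:lp} gives
\[
E\le\frac1{2L}+\sum_{j,i}\lambda_{ji}(z_i-z_j)=\frac1{2L},
\]
where the last sum vanishes by balance.

\section*{Classes with Unequal Supports}
Suppose that the $\rho_i$ are only positive semidefinite, and require a rule to answer with positive probability under every class. Group the classes by support. Each group satisfies Assumption~\ref{as:pos} on its support. We claim that $E$ is the minimum of the exponents of the groups, where a singleton has exponent $+\infty$.

For the upper bound, turn all answers outside one group into abstentions. This does not increase the conditional error of any class in that group.

For the lower bound, take a rule for each group on the first $n-m$ samples. For each class $j$, extend $M_j$ to the last $m$ samples as follows. On the $i$th of them, use the identity if the support of $\rho_j$ is contained in that of $\rho_i$, and the projector onto $\ker\rho_i$ otherwise. Then multiply $M_j$ by $s^{\operatorname{rank}\rho_j}$.

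Every $F_{ii}$ remains positive, and the ratios $F_{ij}/F_{ii}$ within a group are unchanged. Across groups, either $F_{ij}=0$, or $\rho_j$ has smaller rank than $\rho_i$ and $F_{ij}/F_{ii}\to0$ as $s\to\infty$. This proves the claim.

\end{document}
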